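# A short proof of the convergence rates of the GS4 line-search algorithm for symmetric functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pronzato, Wynn and Zhigljavsky showed that, for functions symmetric about their minimiser, their line-search algorithm GS4 with an expanded initial interval eventually beats the Golden-Section and Fibonacci algorithms, wherever the minimiser lies. They found its exact worst-case performance and its average convergence rates from a twelve-state Markov chain constructed by computer algebra. We prove these results by hand. When certain pairs of iterations are read as one move, the algorithm acts on four nested intervals, and five endpoint evaluations determine this action. One counting inequality then gives the worst case. One linear recurrence gives the moments of the final length under the uniform prior, and the almost-sure rate follows from them.

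**Key words**—Golden Section, line search, worst-case performance, first-return map, linear recurrence

**AMS subject classification**—65K05, 68Q25, 37E05

## 1 Introduction

Suppose that the minimiser $x^*\in[A,B]$ of a uniextremal function $f$ is to be located by comparing function values. At iteration $n$, a second-order algorithm holds an uncertainty interval $[A_n,B_n]$ of length $L_n$ and an interior point $E_n$ at which $f$ is known. It evaluates $f$ at one more point. Let $U<V$ be the two points. The next interval is $[A_n,V]$ if $f(U)<f(V)$, and $[U,B_n]$ otherwise. The test point in its interior becomes $E_{n+1}$, and we say that this point *wins*. Lengths are measured in units of $B-A$, so that $B-A=1$.

The Golden-Section (GS) algorithm gives $L_N=\lambda^{N-1}$, where $\lambda=(\sqrt5-1)/2$. The Fibonacci algorithm gives $L_N=1/F_{N+1}$, where $F_1=F_2=1$, and is minimax over all uniextremal functions [5]. Pronzato, Wynn and Zhigljavsky [6] showed that their algorithm GS4 does better for large $N$ when $f$ is symmetric about $x^*$. With the constant $a\simeq0.19412$ and the expanded initial interval of Section 2, their main result has three parts.

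1. **Worst case** ([6], Theorem 2 and Corollary 1). The maximum of $L_N$ over $x^*$ has a closed form. It is less than $\lambda^{N-1}$ for $N\ge38$ and less than $1/F_{N+1}$ for $N\ge42$.
2. **Moments** ([6], Theorem 6). For uniform $x^*$ and $\gamma>0$, the exponential decay rate of $\mathsf E L_N^\gamma$ is given by the largest eigenvalue of an explicit $8\times8$ matrix.
3. **Typical case** ([6], Theorems 4 and 5). Under any prior density, the mean and the quantiles of $N^{-1}\log L_N$ tend to a constant $-\Lambda\simeq-0.63006$. For comparison, $\log\lambda\simeq-0.48121$.

We prove all three parts in full, without using any result of [6].

The only earlier proof that we know is the one in [6]; see [7] for the wider programme. It starts by computing a Markov partition into twelve intervals, with endpoints and transition probabilities in the quartic field $\mathbb Q(a)$. The worst case is then found by inspecting the cycles of an eight-state graph. The typical rate is obtained from the invariant distribution and Birkhoff's theorem. Here the partition is replaced by four nested intervals, and the cycle inspection by an inequality. The invariant distribution and the ergodic theorem are not needed.

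Several ingredients are borrowed. Renormalisation, reflection and the extremal periodic path come from [6]. Passing to a first-return map goes back to Kakutani [4]. Taking overlapping image intervals as states is the idea of Hofbauer's Markov diagram [3]; see also [1]. The passage from moments to an almost-sure limit is the standard argument based on Chernoff's bound [2]. Our contribution is the resulting description of GS4 in Lemmas 1 and 2, and the proofs drawn from it.

### 1.1 Outline of the paper

Section 2 recalls the algorithm, and Section 3 reduces it to three moves on four intervals. Section 4 gives the worst case and the moments for finite $N$. The proof of the worst-case theorem is complete at the end of Section 4.1. Section 5 derives the asymptotic rates and also treats the algorithm without expansion. Section 6 compares the results and states their scope.

## 2 The GS4 algorithm

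Let $a$ be the least positive root of $2t^4-8t^3+11t^2-7t+1$, and put
$$a'=2a-a^2,\qquad b=2a^3-4a^2+3a,\qquad c=1-b,\qquad d=1-a .$$
Given $\epsilon\ge0$, GS4 starts from $[A_1,B_1]=[A-\epsilon,B+\epsilon]$ and $E_1=A_1+bL_1$. The relative position in $[A_n,B_n]$ of the new test point is determined by that of $E_n$:

| position of $E_n$ | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| position of the new point | $a'$ | $c$ | $b$ | $1-a'$ |

This rule is invariant under reflection of the interval. The expansion proposed in [6] is $\epsilon=d/2$.

The quartic equation can be rewritten both as $b(2-a)=1-a$ and as
$$1-2d^4=ad. \tag{1}$$
The first form, together with the definitions, gives
$$a'=1-d^2,\qquad c=\frac1{1+d},\qquad b=cd,\qquad a'c=a. \tag{2}$$
By (1), $d$ is the largest root below $1$ of $2t^4-t^2+t-1$. This polynomial increases on $[\frac12,1]$, and a change of sign shows that
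$$0.8058<d<0.8059. \tag{3}$$

Throughout the paper $f$ is *symmetric*: on $[A_1,B_1]$ it is a strictly increasing function of $|x-x^*|$. The test point nearer to $x^*$ therefore wins each comparison.

## 3 Renormalisation and dynamic system

### 3.1 Three moves

Call iteration $n$ *skew* if $E_n$ has relative position $a$ or $d$. At such an iteration, map $[A_n,B_n]$ affinely onto $[0,1]$, with the orientation that sends $E_n$ to $d$. The new test point is then $1-a'=d^2$. Let $\xi=\xi_n$ be **twice** the coordinate of $x^*$.

**Lemma 1** *From a skew iteration $n$, the next skew iteration is reached by a single move $S$, which takes one iteration, or by a double move $D_1$ or $D_2$, which takes two:*

| move | range of $\xi$ | next value of $\xi$ | lengths |
|---|---|---|---|
| $S$ | $\xi\le d+d^2$ | $\xi/d$ | $L_{n+1}=dL_n$ |
| $D_1$ | $d+d^2\le\xi\le1+d^2$ | $(\xi-2d^2)/a$ | $L_{n+1}=a'L_n,\ L_{n+2}=aL_n$ |
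| $D_2$ | $1+d^2\le\xi$ | $(2-\xi)/a$ | $L_{n+1}=a'L_n,\ L_{n+2}=aL_n$ |

*At a common endpoint of two ranges there is a tie, and one of the two moves is made.*

*Proof.* The first comparison is between $d^2$ and $d$, so its threshold is $\xi=d+d^2$. If $d^2$ wins, the interval becomes $[0,d]$, in which $d^2$ has relative position $d$. This is $S$.

If $d$ wins, the interval becomes $[d^2,1]$, of length $a'$. The point $d$ lies at distance $a=ca'$ from its right end, so it has relative position $b$. The next test point is thus its mirror image $d^2+a=1-ad$, and the next threshold is $\xi=1+d^2$.

If $d$ wins again, the interval becomes $[d^2,d^2+a]$, with the winner at distance $ad$ from $d^2$. Otherwise it becomes $[d,1]$, with the winner at distance $ad$ from $1$. Both intervals have length $a$, and renormalising them gives $D_1$ and $D_2$. ■

At iteration 1 the test points have the symmetric positions $b$ and $c$. Up to reflection, the surviving interval is $[0,c]$ and the winner is $b=cd$. Hence iteration 2 is skew, with
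$$L_2=c(1+2\epsilon),\qquad \xi_2=\frac{2\epsilon+2\min(x^*-A,\,B-x^*)}{L_2}. \tag{4}$$
For $\epsilon=d/2$ we get $L_2=1$, and $\xi_2$ ranges over $[d,1+d]$. It is uniform on this interval when $x^*$ is uniform on $[A,B]$.

### 3.2 Four nested intervals

Define
$$J_i=[\,d^{1-i},\,1+d\,],\qquad i=0,1,2,3 .$$

**Lemma 2** *Each move maps the part of $J_i$ that lies in its range onto the following interval:*

| | $S$ | $D_1$ | $D_2$ |
|---|---|---|---|
| $i=0,1,2$ | $J_{i+1}$ | $J_0$ | $J_1$ |
| $i=3$ | does not occur | $J_2$ | $J_1$ |

*Proof.* By (3),
$$d^{-1}<d+d^2<d^{-2}<1+d^2<1+d .$$
So $S$ occurs only for $i\le2$, and it maps $[d^{1-i},d+d^2]$ onto $[d^{-i},1+d]=J_{i+1}$. The other entries follow from the endpoint values
$$D_1(d+d^2)=d,\qquad D_1(1+d^2)=D_2(1+d^2)=1+d,\qquad D_2(1+d)=1,$$
and, by (1),
$$D_1(d^{-2})=\frac{1-2d^4}{ad^2}=d^{-1}. \qquad ■$$

Let $\epsilon=d/2$. Give iteration 2 the *label* $0$, and update the label after each move according to Lemma 2. At a skew iteration with label $i$ we then have $\xi\in J_i$, however ties are resolved.

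Conversely, every finite sequence of moves that the table allows from label $0$ occurs for some $x^*$. Indeed, the maps are onto, so the interior of the last interval pulls back to a nonempty open interval of values of $\xi_2$. These values follow the given sequence without ties.

## 4 Finite sample behaviour

### 4.1 Worst-case performance

Write $ML_N=\max_{x^*\in[A,B]}L_N$.

**Theorem 1** *Let $f$ be symmetric and $\epsilon=d/2$. If $N=4m+3+k$ with $m\ge0$ and $0\le k\le3$, then*
$$ML_N=(ad^2)^m\times\begin{cases}d^{\,k+1}&\text{if }k=0,1,2,\\ d^3a'&\text{if }k=3.\end{cases}$$

*Proof.* Suppose that $\ell$ of the iterations $2,\dots,N-1$ belong to double moves, the last of which may be unfinished. These iterations multiply the length alternately by $a'$ and $c$. The other $N-2-\ell$ multiply it by $d$. Thus
$$L_N=d^{N-2}\,(a'/d)^{\lceil \ell/2\rceil}\,(c/d)^{\lfloor \ell/2\rfloor}. \tag{5}$$
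Since $a'<d$ and $c<d$, maximising $L_N$ amounts to minimising $\ell$.

By Lemma 2, a single move raises the label by one, and a double move lowers it by at most two. The label starts at $0$ and never exceeds $3$. Therefore
$$(N-2-\ell)-2\lfloor \ell/2\rfloor\le3, \tag{6}$$
that is, $\ell+2\lfloor\ell/2\rfloor\ge4m+k-2$. This forces $\ell\ge2m$, and $\ell\ge2m+1$ if $k=3$.

These bounds are attained by the sequence $S\,(SSD_2)(SSD_2)\cdots$, which is allowed and has labels $0,1,2,3,1,2,3,1,\dots$ Substituting them in (5) and using $a'c=a$ gives the formula. ■

**Corollary 1** *Let $f$ be symmetric and $\epsilon=d/2$. For every $x^*\in[A,B]$,*
$$L_N<\lambda^{N-1}\quad(N\ge38),\qquad L_N<1/F_{N+1}\quad(N\ge42).$$
*Neither threshold can be lowered.*

*Proof.* Put $\rho_N=ML_N/\lambda^{N-1}$ and $\kappa=ad^2/\lambda^4$. Theorem 1 and (3) give
$$\rho_{4m+5}=\rho_5\kappa^m,\qquad 3.58<\rho_5<3.59,\qquad 0.864<\kappa<0.865 .$$
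For $m\ge1$ and $4m+2\le N\le4m+5$, the quotient $\rho_{4m+5}/\rho_N$ is one of $cd^2/\lambda^3$, $d^2/\lambda^2$, $d/\lambda$ and $1$. All four are at least $1$. Hence
$$\rho_N<3.59\,(0.865)^9<1\quad(N\ge38),\qquad \rho_N<3.59\,(0.865)^{10}<0.842\quad(N\ge42).$$
By Binet's formula, $F_{N+1}\lambda^{N-1}=(\lambda^{-2}+(-1)^N\lambda^{2N})/\sqrt5$, which lies in $(1.17,1.18)$ for $N\ge10$. The Fibonacci bound follows because $0.842\times1.18<1$. The thresholds are sharp because $\rho_{37}>1.11$ and $\rho_{41}>0.96>1/1.17$. ■

### 4.2 Moments of the length

Fix a real number $\gamma$ and put
$$p=d^{1+\gamma},\qquad q=a^{1+\gamma}.$$
Starting from a skew iteration with value $\xi$, let $Q_n(\xi)$ be the factor by which $n$ iterations multiply the length. It is well defined except at the finitely many $\xi$ that lead to a tie within those iterations. Set
$$G_i(n)=\int_{J_i}Q_n(\xi)^\gamma\,\mathrm d\xi .$$

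**Theorem 2** *Let $f$ be symmetric, $\epsilon=d/2$, and $x^*$ uniform on $[A,B]$. Then $\mathsf E L_N^\gamma=G_0(N-2)$ for $N\ge2$. For $n\ge2$,*
$$\begin{aligned}G_i(n)&=p\,G_{i+1}(n-1)+q\,[G_0(n-2)+G_1(n-2)],\qquad i=0,1,2,\\ G_3(n)&=q\,[G_1(n-2)+G_2(n-2)].\end{aligned} \tag{7}$$
*The initial values are*
$$G_i(0)=|J_i|,\qquad G_i(1)=p|J_{i+1}|+(a')^{1+\gamma}\ \ (i\le2),\qquad G_3(1)=(a')^\gamma|J_3| .$$

*Proof.* The first claim holds because $L_2=1$ and $\xi_2$ is uniform on $J_0$, which has length $1$.

For (7), split $J_i$ as in Lemma 2 and change variables on each piece. A single move contributes $d^\gamma$ from the length and $d$ from the Jacobian. A double move contributes $a^\gamma$ and $a$.

For the initial values, $Q_0=1$, while $Q_1=d$ below $d+d^2$ and $Q_1=a'$ on $(d+d^2,1+d]$, an interval of length $a'$. ■

Since $L_N$ takes finitely many values, differentiating at $\gamma=0$ also gives $\mathsf E\log L_N$ exactly. For $\gamma=1$ and $N=3,4,5$, Theorem 2 gives $0.6463$, $0.3862$ and $0.2117$, in agreement with Table 3 of [6].

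## 5 Asymptotic behaviour

We use the Perron–Frobenius theorem in the following form: the spectral radius of an irreducible nonnegative matrix is a positive eigenvalue, and it has a strictly positive eigenvector.

### 5.1 Decay of the moments

In [6] the decay rate is expressed through a matrix $\boldsymbol R'_\gamma$, which we recall in order to state the result in the same form. Its $(i,j)$ entry is $(R_iw_j/w_i)^{1+\gamma}$ if $j\in\Omega_i$, and $0$ otherwise, where:

| $i$ | 2 | 3 | 4 | 5 | 6 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $R_i$ | $a'$ | $a'$ | $d$ | $d$ | $d$ | $c$ | $c$ | $c$ |
| $\Omega_i$ | 10, 11 | 9 | 2 | 3, 4 | 5 | 5, 6 | 2, 3, 4 | 2, 3, 4, 5 |

The $w_i>0$ are the lengths of the partition intervals of [6]. A diagonal conjugation removes them, so their values do not affect the eigenvalues.

**Theorem 3** *Let $f$ be symmetric, $\epsilon=d/2$, and $x^*$ uniform on $[A,B]$. For every real $\gamma$ there is a constant $C_\gamma>0$ such that*
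$$C_\gamma^{-1}\mu_\gamma^N\le\mathsf E L_N^\gamma\le C_\gamma\,\mu_\gamma^N,\qquad N\ge2, \tag{8}$$
*where $\mu_\gamma$ is the largest positive root of*
$$t^6-2qt^4-3pqt^3-2p^2qt^2+2pq^2t+2p^2q^2 . \tag{9}$$
*Moreover, $\mu_\gamma$ is the largest eigenvalue of $\boldsymbol R'_\gamma$.*

*Proof.* For $t>0$ put $X=p/t$ and $Y=q/t^2$. The sequences $t^nv_i$, $i=0,\dots,3$, satisfy (7) exactly when
$$v=M(t)v,\qquad M(t)=\begin{pmatrix}Y&X+Y&0&0\\ Y&Y&X&0\\ Y&Y&0&X\\ 0&Y&Y&0\end{pmatrix}. \tag{10}$$
The matrix $M(t)$ is irreducible. Its spectral radius is continuous in $t$, tends to $\infty$ as $t\to0$, and tends to $0$ as $t\to\infty$. It therefore equals $1$ at some $t=\mu_\gamma$, and there (10) has a positive solution.

Whenever (10) has a positive solution $v$, we can choose $C$ such that
$$C^{-1}t^nv_i\le G_i(n)\le C\,t^nv_i \tag{11}$$
for all $i$ and $n=0,1$. The coefficients of (7) are nonnegative, so (11) holds for all $n$ by induction. This proves (8). It also shows that $\mu_\gamma$ is the only $t$ for which (10) has a positive solution.

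Expanding the determinant gives
$$\det(I-M(t))=\Delta(X,Y):=1-Y(2+3X+2X^2)+2Y^2X(1+X), \tag{12}$$
and $t^6\Delta$ is the polynomial (9). Thus $\mu_\gamma$ is a root. If $t>\mu_\gamma$, then $M(t)\le(\mu_\gamma/t)M(\mu_\gamma)$ entrywise. So $M(t)$ has spectral radius less than $1$, and $t$ is not a root.

Finally, take all $w_i=1$. Let $u$ be a positive eigenvector of the irreducible matrix $\boldsymbol R'_\gamma$ for its spectral radius $t$, and put
$$v_3=u_2,\qquad v_2=u_2+u_3+u_4,\qquad v_1=v_2+u_5,\qquad v_0=v_1+u_6 .$$
Eliminate $u_9,u_{10},u_{11}$ from the eigenvector equations and use $a'c=a$. The result is
$$u_2=Y(v_1+v_2),\quad u_3=Y(v_0-v_2),\quad u_4=Xv_3,\quad u_5=X(v_2-v_3),\quad u_6=X(v_1-v_2).$$
The sums of the first one, three, four and five of these equations are the four equations (10). Since $v$ is positive, $t=\mu_\gamma$. ■

For $\gamma=1$ we have $p=d^2$ and $q=a^2$. Multiplying (9) by $4$ and reducing with $2a^4=8a^3-11a^2+7a-1$ gives the polynomial in Theorem 6 of [6]:
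$$\begin{aligned}&4t^6-8a^2t^4+(-24a^3+54a^2-42a+6)t^3+(-12a^3+18a^2-14a+2)t^2\\&\qquad+(52a^3-102a^2+90a-14)t+68a^3-125a^2+99a-15 .\end{aligned}$$
Numerically, $\mu_1\simeq0.54187$ and $\log\mu_1\simeq-0.61273$.

### 5.2 The almost-sure rate

Define
$$\alpha=d+2d^2+4d^3,\qquad \beta=2-d+2d^2+4d^3,\qquad \Lambda=-\frac{\alpha\log d+\beta\log a}{\alpha+2\beta}\simeq0.63006 .$$

**Theorem 4** *Let $f$ be symmetric and $\epsilon\ge0$. Then $N^{-1}\log L_N\to-\Lambda$ for Lebesgue-almost every $x^*\in[A,B]$. If $x^*$ has any probability density on $[A,B]$, then:*

*(i) $N^{-1}\mathsf E\log L_N\to-\Lambda$;*

*(ii) $N^{-1}\log\inf\{t:\Pr(L_N\ge t)<\eta\}\to-\Lambda$ for each $\eta\in(0,1)$;*

*(iii) $\Pr(L_N<\lambda^{N-1})\to1$ and $\Pr(L_N<1/F_{N+1})\to1$.*

*Proof.* First let $\epsilon=d/2$ and let $x^*$ be uniform. Put $\psi(\gamma)=\log\mu_\gamma$. From $(a')^{N-2}\le L_N\le1$ and (8) we get $|\psi(\gamma)|\le|\gamma\log a'|$. So $\psi(0)=0$, and $\psi$ is continuous at $0$. By (12),
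$$\Delta\big(d^{1+\gamma}e^{-\psi(\gamma)},\,a^{1+\gamma}e^{-2\psi(\gamma)}\big)=0 .$$
At $(X,Y)=(d,a)$, differentiation and $a=1-d$ give $X\partial_X\Delta=-a\alpha$ and $Y\partial_Y\Delta=-a\beta$. As $\alpha+2\beta>0$, the implicit function theorem shows that $\psi$ is differentiable at $0$, with
$$\alpha\,(\log d-\psi'(0))+\beta\,(\log a-2\psi'(0))=0 .$$
Hence $\psi'(0)=-\Lambda$.

Given $\delta>0$, choose $\gamma>0$ so small that $\psi(\pm\gamma)\pm\gamma\Lambda<\gamma\delta$ for both signs. Markov's inequality for $L_N^{\pm\gamma}$ and (8) give
$$\Pr\big(\pm(\log L_N+N\Lambda)\ge N\delta\big)\le C_{\pm\gamma}\exp\big(N[\psi(\pm\gamma)\pm\gamma\Lambda-\gamma\delta]\big).$$
These bounds are summable in $N$. By the Borel–Cantelli lemma, the limit holds for all starting values $\xi\in J_0$ outside a null set $Z$. We include in $Z$ the countably many values that lead to a tie.

For general $\epsilon\ge0$, (4) gives $\xi_2\in[0,1+d]$. A value in $(0,d)$ enters $J_0$ after finitely many single moves. The exceptional values of $\xi_2$ therefore lie in the null set $\{0\}\cup\bigcup_{j\ge0}d^jZ$, which proves the first claim.

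Under any prior density the convergence is thus almost sure. The variables $N^{-1}\log L_N$ are uniformly bounded, which gives (i). Convergence in probability gives (ii). It also gives (iii), because $-\Lambda<\log\lambda$ and $F_{N+1}^{-1/N}\to\lambda$. ■

The Lyapunov exponent in [6] is the almost-everywhere limit of the averages of $\log(L_n/L_{n+1})$. The sum telescopes, so this exponent exists and equals $\Lambda$.

### 5.3 The algorithm without expansion

The same argument shows why the initial expansion matters: without it, the number of consecutive single moves is unbounded.

**Theorem 5** *Let $f$ be symmetric and $\epsilon=0$. Then $ML_N=cd^{N-2}$ for $N\ge2$. If $x^*$ is uniform on $[A,B]$ and $\gamma>0$, then $\mathsf E L_N^\gamma\ge c^\gamma p^{N-2}$ for $N\ge2$, and*
$$\lim_{N\to\infty}\frac1N\log\mathsf E L_N^\gamma=\log\max(d^{1+\gamma},\mu_\gamma).$$

*Proof.* By (4), $L_2=c$ and $\xi_2$ ranges over $K=[0,1+d]$. Each later iteration multiplies the length by at most $d$, with equality throughout when $\xi_2=0$. This gives $ML_N$.

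Put $H(n)=\int_KQ_n(\xi)^\gamma\,\mathrm d\xi$. Then $H(0)=1/c$ and $\mathsf E L_N^\gamma=c^{1+\gamma}H(N-2)$. The three moves map their parts of $K$ onto $K$, $J_0$ and $J_1$. As in Theorem 2, $H(1)=pH(0)+(a')^{1+\gamma}$ and
$$H(n)=pH(n-1)+q\,[G_0(n-2)+G_1(n-2)],\qquad n\ge2 .$$
Hence $H(n)\ge p^n/c$, which is the stated lower bound. By (11), $H(n)$ lies between two positive constant multiples of $\sum_{j=0}^np^{n-j}\mu_\gamma^j$, which gives the limit. ■

This contains Theorem 3 of [6]. It also contains Theorem 7 of [6], whose lower bound has the smaller constant $b^{1+\gamma}/d^2$ in place of $c^\gamma$. In [6] the rate for $\epsilon=0$ is only bounded from below, whereas Theorem 5 determines it.

## 6 Discussion and conclusions

For symmetric $f$, with expectations taken under the uniform prior, the limits are as follows.

| limit of | GS | GS4, $\epsilon=0$ | GS4, $\epsilon=d/2$ |
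|---|---|---|---|
| $N^{-1}\mathsf E\log L_N$ | $\log\lambda\simeq-0.48121$ | $-\Lambda\simeq-0.63006$ | $-\Lambda\simeq-0.63006$ |
| $N^{-1}\log\mathsf E L_N$ | $\log\lambda$ | $2\log d\simeq-0.43163$ | $\log\mu_1\simeq-0.61273$ |
| $N^{-1}\log ML_N$ | $\log\lambda$ | $\log d\simeq-0.21582$ | $\frac14\log(ad^2)\simeq-0.51773$ |

The proof shows what each parameter of GS4 does. The expansion $\epsilon=d/2$ starts the process in $J_0$, away from the slow fixed point $\xi=0$. The quartic equation for $a$ is the condition $D_1(d^{-2})=d^{-1}$, which closes the family of intervals after four members. The worst-case rate comes from (6): apart from an initial allowance of three, each double move permits at most two single moves.

The recurrences for $G_i$ and $H$ take the place of the twelve-state matrix formulas in Theorem 1 of [6], for the two initialisations studied there. We have not revisited the interpretation of the rates as entropies in Section 5.3 of [6]. We make no claim about non-symmetric functions, for which [6] reports simulations.
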